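# Misspecified Phase Retrieval with Generative Priors from Fourier and Other Dependent Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal $x\in\mathbb R^n$ in the range of an $L$-Lipschitz generative model with $k$-dimensional inputs is observed through $m$ linear measurements followed by an unknown link function. For independent Gaussian sensing vectors, Liu, Wang and Liu obtained an error of order $\sqrt{(k\log L)(\log m)/m}$ from a weakly correlated starting point, and left sub-sampled Fourier measurements open. We show that independence is unnecessary. For any jointly Gaussian sensing matrix $A$ with standard rows and an upper restricted isometry bound, one projection onto the range gives an error of order $\sqrt{\mu k\log L/m}$, where $\mu=\|\mathrm{Cov}(Ax)\|$. This rate is minimax optimal, and the link may be discontinuous and heavy-tailed. For smooth links, the result extends to matrices built from random signs. In particular, a signal without large entries is recovered at the Gaussian rate from a single sub-sampled coded diffraction pattern. A sub-sampled random convolution recovers an arbitrary signal in the range at this rate, up to a factor $\sqrt{\log n}$.

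## 1 Introduction

Phase retrieval (PR) asks for a signal $x\in\mathbb R^n$ given noisy magnitudes $y=|a^Tx|+\eta$. A detector may saturate, quantize or distort these magnitudes in an unknown way. This leads to the single index model (SIM)

$$y=f(a^Tx),\tag{1}$$

with an unknown, possibly random link $f$. Most methods for (1) need $\mathrm{Cov}[y,a^Tx]\neq0$, which fails for even links. Misspecified phase retrieval (MPR) [21, 28] assumes instead that

$$\mathrm{Cov}[y,(a^Tx)^2]\ne0.\tag{2}$$

Following the work of Bora et al. [3] on generative priors, Liu, Wang and Liu [20] studied MPR when $x$ lies in the range of an $L$-Lipschitz map on a $k$-dimensional ball of radius $r$. They assume i.i.d. Gaussian sensing vectors, sub-exponential $y$, exact projections onto the range, and a starting point with constant correlation to $x$. Their Theorems 1 and 2 give the error

$$O\left(\sqrt{\frac{k\log(nLr)\cdot\log m}{m}}\right).\tag{3}$$

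They pose the extension to sub-sampled Fourier measurements as an open direction.

The obstacle is dependence. In a coded diffraction experiment, all measurements are functions of one random mask. The restricted isometry property (RIP) controls sums such as $\sum_i(a_i^Tu)^2$. MPR requires control of sums such as $\sum_i y_i(a_i^Tu)(a_i^Tw)$, whose weights are unknown and possibly discontinuous functions of the same mask. This paper develops concentration inequalities for such weighted sums and uses them to remove the independence assumption behind (3).

### 1.1 Related Work

**SIM and MPR with independent measurements:** A single projection of a linear estimate is analyzed in [22]. Guarantees that are uniform over the signal appear in [6] for generative priors and in [1] for convex sets and cones. These results use i.i.d. Gaussian vectors and do not cover even links. Sparse MPR is treated in [21, 28]. The closest work is [20], which builds on the projected power method of [18]. Non-Gaussian vectors are allowed in [26], provided that they are independent and have a known density.

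**Structured measurements:** The RIP holds for sub-sampled Fourier matrices [25] and partial random circulant matrices [14]. Krahmer and Ward [15] showed that random column signs turn any RIP matrix into an embedding of finite sets. Linear Fourier measurements with generative priors are studied in [2]. For nonlinear observations, there are results on one-bit and dithered quantization [8, 9, 17, 27], and on PR with a known link from coded diffraction patterns [5] or convolutions [23]. The sample complexity in [23] involves the parameter that we call $\mu$. Message passing with structured or orthogonally invariant matrices is analyzed asymptotically, with $m$ proportional to $n$, in [10, 29]. We know of no earlier guarantee for compressive MPR from Fourier or convolutional measurements.

### 1.2 Contributions

- We prove a recovery guarantee for Gaussian sensing vectors with arbitrary correlations between them (Theorem 1). For independent vectors, it improves (3) by a logarithmic factor and needs only a finite variance for $y$.
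- We extend the guarantee to non-Gaussian matrices generated by random signs, for links with a smooth conditional mean (Theorem 2).
- We answer the question of [20] for sub-sampled Fourier measurements with one random mask. We also treat random convolutions and arbitrary RIP matrices with unimodular entries (Theorem 3).
- We prove lower bounds showing that the rate, including its dependence on $\mu$, is optimal (Theorem 4).

The main new tool is a multiplier inequality for dependent Gaussian vectors (Lemma 9).

## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The ball of radius $r$ in $\mathbb R^k$ is $B^k(r)$, and $\mathcal S^{n-1}$ is the unit sphere. The discrete Fourier matrix $\mathcal F$ is scaled to have entries of modulus one. We identify $\mathbb C$ with $\mathbb R^2$.

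Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise. A random vector $T$ is *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle z,T\rangle}\le e^{\kappa\|z\|^2/2}$ for all $z$.

### 2.2 Setup

- **Prior.** The map $G:B^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz, and $x\in\mathrm{Range}(G)$ is fixed. We assume $Lr\ge1$ and $m,n\ge2$, and put
$$D:=k\log(mnLr).$$
As in [20], the exact projection $\mathcal P_G$ onto $\mathrm{Range}(G)$ is available. In the regime considered there, $L$ and $r$ are powers of $n$ and $m=O(n)$, so $D$ has order $k\log L$.

- **Sensing matrix.** The matrix $A$ consists of blocks $A_1,\dots,A_m\in\mathbb R^{p\times n}$, with $p=1$ for real and $p=2$ for complex measurements. It is a linear function of a random vector $\xi$, so
$$Au=V_u\xi,\qquad \mathrm{Cov}(Au)=V_uV_u^T,$$
for deterministic matrices $V_u$ linear in $u$. We call $A$ a *Gaussian ensemble* if $\xi$ is standard Gaussian, and a *sign ensemble* if $\xi$ consists of independent uniform signs. Within each block, the $pn$ entries are uncorrelated and have variance one. Different blocks may be correlated in any way.

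- **Observations.** We observe $y_i=f(A_ix,\eta_i)$, where $f$ is unknown and measurable, and the $\eta_i$ are i.i.d. standard normal and independent of $A$. Every conditional law of $y_i$ given $A_ix$ has such a representation.

- **Link.** Let $g\sim\mathcal N(0,I_p)$ and $y=f(g,\eta)$. For a chosen preprocessing function $\psi:\mathbb R\to[-1,1]$, we assume
$$\nu:=\mathrm{Cov}[\psi(y),\|g\|^2]>0.\tag{4}$$

- **Dependence.** We are given a closed convex set $\mathcal C$ containing $0$ and $x$, such that
$$\|V_w\|^2\le\mu\quad\text{for all }w\in\mathcal C.\tag{5}$$
Any $\mu\ge\|\mathrm{Cov}(Ax)\|$ is admissible, with $\mathcal C=\{w:\|V_w\|^2\le\mu\}$. Thus (5) restricts only the signal, and no other point of $\mathrm{Range}(G)$. Necessarily $\mu\ge1$.

**Remark 1.** Condition (4) follows from the assumptions of [20]. Suppose only that $\sigma_y^2:=\mathbb Ey^2<\infty$ and $\nu_0:=\mathrm{Cov}[y,\|g\|^2]>0$. Let $\psi(y)$ be $y/R$ clipped to $[-1,1]$. The inequalities of Hölder and Chebyshev give $|\nu_0-R\nu|\le C\sigma_y^{3/2}R^{-1/2}$. Taking $R=C\sigma_y^3/\nu_0^2$ gives $\nu\ge c(\nu_0/\sigma_y)^3$.

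Besides the i.i.d. Gaussian matrix, we have two examples in mind.

*Masked measurements.* Let $\Phi\in\mathbb C^{m\times n}$ have entries of modulus one, and set

$$Au=\Phi(\gamma\circ u),\qquad\gamma_j=\xi_{2j-1}+\mathrm i\,\xi_{2j}.\tag{6}$$

Here $p=2$. We call $\gamma$ a Gaussian mask or a sign mask according to the law of $\xi$. If $\Phi$ consists of rows of $\mathcal F$, then (6) is one sub-sampled coded diffraction pattern.

*Convolutional measurements.* Let $\Omega$ be any set of $m$ coordinates, let $\epsilon\in\{\pm1\}^n$ be uniform, and set

$$Au=\big(\xi*(\epsilon\circ u)\big)_\Omega,\tag{7}$$

where $*$ is cyclic convolution and $\xi\sim\mathcal N(0,I_n)$ is independent of $\epsilon$. Given $\epsilon$, this is a Gaussian ensemble with $p=1$.

## 3 Algorithm

The method first moves the starting vector into $\mathcal C$, so that its measurements are weakly dependent. It then applies a bounded version of a projected power step.

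**Algorithm 1.** *Input:* $A$, the observations, a unit starting vector $w$, and a parameter $\omega>0$.

1. Let $\tilde w$ be the Euclidean projection of $\omega w$ onto $\mathcal C$.
2. Let $S_i=\psi(y_i)\sin(A_i\tilde w)\in\mathbb R^p$, with the sine applied entrywise, and let $\bar S=\frac1m\sum_iS_i$. Compute
$$v(w)=\frac1m\sum_{i=1}^mA_i^T(S_i-\bar S)-\left(\frac1m\sum_{i=1}^m\sum_{l=1}^p\psi(y_i)\cos\big((A_i\tilde w)_l\big)\right)\tilde w.\tag{8}$$

*Output:* $\hat x(w)=\mathcal P_G(v(w))$.

If we omit the centering and replace $\sin z$ by $z$ and $\cos z$ by $1$, then (8) becomes the power step of [18, 20]. The last term of (8) plays the role of the Onsager correction in message passing [24].

For the sets $\mathcal C$ used in Theorem 3, the first step simply clips entries or Fourier coefficients. With Fourier or convolutional measurements, the algorithm therefore takes $O(n\log n)$ operations and one call to $\mathcal P_G$.

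## 4 Theoretical Results

Fix $c_0\in(0,1]$, a deterministic unit vector $w_0$, and $0<\omega\le\min\{c_0,\sqrt\nu/2\}$. The admissible starting vectors are

$$\mathcal W:=\{w\in\mathrm{Range}(G)\cup\{w_0\}:\ x^Tw\ge c_0\}.$$

The bounds involve the upper isometry constant

$$\Lambda:=1+\sup_{u\in\mathrm{Range}(G)}\frac{\|A(u-x)\|}{\sqrt m\,(\|u-x\|+1/m)}.$$

All proofs are in the supplementary material.

**Theorem 1.** *Let $A$ be a Gaussian ensemble. With probability at least $1-e^{-D}$, every $w\in\mathcal W$ satisfies*

$$\|\hat x(w)-x\|\le\frac{C\Lambda}{\nu\omega c_0}\sqrt{\frac{\mu D}{m}}.\tag{9}$$

*If $A$ has i.i.d. entries and $m\ge D$, one may take $\mu=1$ and $\mathcal C$ the unit ball, and then $\Lambda\le C$ with probability at least $1-e^{-D}$.*

**Remark 2.** The starting vector may depend on the data. If $c_0\le1/2$ and the right side of (9) is at most one, the output again belongs to $\mathcal W$. The bound then holds for every subsequent iterate on the same data.

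In the setting of [20], Theorem 1 and Remark 1 replace the product $\log(nLr)\cdot\log m$ by the sum $\log(nLr)+\log m$, in both the error and the sample size. As in [20], the link parameters are treated as constants in this comparison. Choosing $\psi$ and $\omega$ requires bounds on these parameters and on $c_0$.

We turn to non-Gaussian matrices. Call the link *smooth* if $\bar f(g):=\mathbb E_\eta\psi(f(g,\eta))$ is $C^4$, with all partial derivatives of orders one to four bounded by a constant $K_f$.

**Theorem 2.** *Let $A$ be a sign ensemble and let the link be smooth. Suppose that for every $w\in\mathcal C$, the entries of $V_w$ have modulus at most $\sqrt{\mu/m}$. With probability at least $1-e^{-D}$, (9) holds for all $w\in\mathcal W$, with $C$ depending only on $K_f$.*

**Remark 3.** The usual PR models are smooth in this sense. Take $\psi(y)=1-e^{-y^2}$ and $y=\|g\|^j+\sigma\eta$, with $j\in\{1,2\}$ and $\sigma\ge0$. Then

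$$\bar f(g)=1-(1+2\sigma^2)^{-1/2}\exp\big(-\|g\|^{2j}/(1+2\sigma^2)\big).$$

For Poisson counts of mean $\lambda\|g\|^2$, the choice $\psi(y)=\mathbf 1\{y\ge1\}$ gives $\bar f(g)=1-e^{-\lambda\|g\|^2}$. These functions increase strictly in $\|g\|$, so (4) holds.

The next theorem evaluates $\mu$ and $\Lambda$ for the structured examples. We say that $\Phi$ has the *upper RIP of order $s$* if $\|\Phi z\|\le2\sqrt m\|z\|$ for every $s$-sparse $z$.

**Theorem 3.** *Each statement below holds with probability $1-O(1/n)$, simultaneously for all $w\in\mathcal W$. The constants in the error bounds depend only on $\nu,\omega,c_0$ and, for sign masks, $K_f$. In (a) and (b), assume $CD\log^4n\le m\le n$.*

*(a) **Sub-sampled Fourier measurements.** Let $\Phi$ in (6) consist of $m$ distinct rows of $\mathcal F$, chosen uniformly at random. Suppose that $x\in\mathcal C=\{w:\|w\|_\infty\le\sqrt{\mu/n}\}$. Then*

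$$\|\hat x(w)-x\|=\begin{cases}O\big(\sqrt{\mu D\log n/m}\big)&\text{for a Gaussian mask and any link satisfying (4)},\\[2pt] O\big(\sqrt{\mu D/m}\big)&\text{for a sign mask and a smooth link}.\end{cases}$$

*(b) **Convolutional measurements.** Let $A$ be as in (7), and take $\mathcal C=\{w:\|\mathcal F(\epsilon\circ w)\|_\infty^2\le8\log(2n)\}$. For any $x\in\mathrm{Range}(G)$ and any link satisfying (4), the error is $O(\sqrt{D\log n/m})$.*

*(c) **RIP matrices.** Let $\Phi$ in (6) be any fixed matrix with unimodular entries and the upper RIP of order $s\ge D$. Suppose that $x\in\mathcal C=\{w:\|w\|\le1,\ \|w\|_\infty\le s^{-1/2}\}$. For a sign mask and a smooth link, the error is $O(\sqrt{D/s})$.*

**Remark 4.** A mask is needed in (a), since cyclic shifts of a signal have the same Fourier magnitudes. With a sign mask, all coordinate vectors still produce the same magnitudes, so some restriction on large entries is also needed. The same obstruction is known for Bernoulli measurements [13].

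**Remark 5.** For non-negative signals, such as images, part (a) needs no initialization assumption. Indeed, $1=\|x\|^2\le\|x\|_\infty\|x\|_1$. Hence $w_0=\mathbf 1/\sqrt n$ belongs to $\mathcal W$ with $c_0=\mu^{-1/2}$.

Our last result gives the lower bounds. Write $D_0=k\log(Lr)$. When $Lr\ge\max\{m,n\}$, we have $D_0\le D\le3D_0$.

**Theorem 4.** *Suppose that $C\le D_0\le n/C$.*

*(a) Let $m\ge D_0$. There are an $L$-Lipschitz model $G$ and a smooth link with $\nu\ge1/6$ such that the following holds. For every ensemble and every estimator, some $x\in\mathrm{Range}(G)$ with $\|x\|_\infty\le2/\sqrt n$ has error at least $\frac1{16}\sqrt{D_0/m}$ with probability at least $1/2$.*

*(b) Let $\mu$ be an integer dividing $m$, with $m\ge\mu D_0$. Let $A$ consist of $m/\mu$ independent standard Gaussian rows, each repeated $\mu$ times. There is an $L$-Lipschitz model $G$ such that, for every estimator, some $x\in\mathrm{Range}(G)$ and some link with $\nu\ge1/6$ give error at least $\frac1{16}\sqrt{\mu D_0/m}$ with probability at least $1/2$.*

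*In both parts, $w_0=\mathbf 1/\sqrt n$ has correlation at least $0.9$ with every point of $\mathrm{Range}(G)$.*

The ensemble in (b) satisfies (5) on the unit ball. Repeating rows does not change $\|Au\|/\sqrt m$, so $\Lambda\le C$ with high probability when $m\ge\mu D$. Thus the factor $\sqrt\mu$ in (9) cannot be improved in general. Part (a) shows that the Fourier bound for sign masks is optimal when $\mu$ is constant.

## 5 Conclusion and Future Work

MPR with generative priors does not require independent measurements. Under an upper isometry bound, dependence reduces the effective sample size from $m$ to no less than a constant times $m/\|\mathrm{Cov}(Ax)\|$. This allows recovery from one sub-sampled coded diffraction pattern.

We have retained the exact projections of [20] and, outside Remark 5, its initialization condition. We have not treated discontinuous links with sign masks. It would also be useful to reduce the factor $\log^4n$ in the sample size of Theorem 3, which enters only through the RIP.

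# Supplementary Material

## A Auxiliary Results

### A.1 General Auxiliary Results

**Lemma 1** ([7, Theorem 1]). *Let $X=(X_1,\dots,X_m)$ be jointly Gaussian, with $X_i\sim\mathcal N(0,I_q)$ and $\|\mathrm{Cov}(X)\|\le\mu$. For measurable $F_i\ge0$,*

$$\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb EF_i(X_i)^\mu\big)^{1/\mu}.$$

Consequently, if each $T_i$ is a $\kappa$-sub-Gaussian function of $X_i$, then $(T_i)_{i\le m}$ is $\mu\kappa$-sub-Gaussian.

For a function $Z$ of a sign vector $\xi$, let $\Delta_jZ$ be the change in $Z$ when $\xi_j$ is flipped. The following is the exponential Efron–Stein inequality, specialized to signs.

**Lemma 2** ([4, Theorem 2], with $\lambda=1$ and $\theta=1/2$). *For independent uniform signs, $\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E\exp\big(\sum_j(\Delta_jZ)^2\big)$.*

**Lemma 3** ([11, Theorem 12.31 and Section 12.6], [14, Theorem 4.1]). *Let $Cs\log^4n\le m\le n$. Each of the following has the upper RIP of order $s$ with probability at least $1-1/n$: a uniformly random set of $m$ rows of $\mathcal F$, and any fixed set of $m$ rows of a circulant matrix generated by a standard Gaussian vector.*

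**Lemma 4** (cf. [12]). *If $T$ is $\kappa$-sub-Gaussian, $M$ is a fixed matrix, and $0\le4\theta\kappa\|M\|^2\le1$, then $\mathbb Ee^{\theta\|MT\|^2}\le e^{2\theta\kappa\|M\|_F^2}$.*

*Proof.* Let $z$ be an independent standard Gaussian vector, and let $\sigma_j$ be the singular values of $M$. The left side equals

$$\mathbb Ee^{\sqrt{2\theta}\langle z,MT\rangle}\le\mathbb Ee^{\theta\kappa\|M^Tz\|^2}=\prod_j(1-2\theta\kappa\sigma_j^2)^{-1/2}.$$

Now use $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. ∎

The next lemma makes no independence assumption.

**Lemma 5.** *Let $K\ge1$ and $d\ge1$. Let $\xi$ be $1$-sub-Gaussian and let $T\in\mathbb R^m$ be $K\mu$-sub-Gaussian. The following hold with $C$ depending only on $K$.*

*(i) Let $P$ be a fixed orthogonal projector of rank at most $2d$, and let $h$ be a random vector with $\mathbb E\|h\|^2\le m$. With probability at least $1-e^{-d}$,*

$$|\langle Ph,T\rangle-\mathbb E\langle Ph,T\rangle|\le C\sqrt{\mu d}\,(\sqrt m+\|h\|).$$

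*(ii) Let $\|V\|_F^2\le m$ and $\|V\|^2\le4m/d$. Suppose that for $\lambda^2\le d/(K\mu m)$,*

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(K\lambda^2\big(\mu m+\|V^TT\|^2+\mu\|V\xi\|^2\big)\Big).\tag{10}$$

*Then $|Z|\le C\sqrt{\mu dm}$ with probability at least $1-2e^{-d}$.*

*Proof.* (i) Lemma 4 gives $\mathbb E\exp(\|PT\|^2/(4K\mu))\le e^d$. Hence $\mathbb E\|PT\|^2\le4K\mu d$, and $\|PT\|^2\le8K\mu d$ with probability at least $1-e^{-d}$. Apply the Cauchy–Schwarz inequality to each of the two terms.

(ii) Take $\lambda^2=d/(32K^2\mu m)$. By Lemma 4, both $\mathbb Ee^{2K\lambda^2\|V^TT\|^2}$ and $\mathbb Ee^{2K\lambda^2\mu\|V\xi\|^2}$ are at most $e^{d/8}$. By Cauchy–Schwarz, the right side of (10) is at most $e^d$. Markov's inequality, for both signs of $\lambda$, gives $\mathbb P(|Z|>2d/|\lambda|)\le2e^{-d}$. ∎

### A.2 Auxiliary Results for Our Setup

We begin with the population version of (8).

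**Lemma 6.** *Fix $w\in\mathcal W$. If $A_1$ is standard Gaussian, then*

$$\mathbb E\Big[A_1^TS_1-\sum_l\psi(y_1)\cos\big((A_1\tilde w)_l\big)\,\tilde w\Big]=\beta(w)\,x,\qquad \frac{\nu\omega c_0}{7}\le\beta(w)\le C.$$

*Proof.* Projection onto $\mathcal C$ is non-expansive and fixes $0$ and $x$. Thus $\|\tilde w\|\le\omega$ and

$$\|\tilde w-x\|^2\le\|\omega w-x\|^2\le1-\omega c_0.$$

It follows that $\rho:=x^T\tilde w\in[\omega c_0/2,\omega]$. Put $\sigma=\|\tilde w-\rho x\|\le1$.

Let $a^T$ be row $l$ of $A_1$, and write $g=A_1x$ and $z=a^T\tilde w$. The component of $a$ orthogonal to $x$ is independent of $(g,y_1)$. Gaussian integration by parts in this component gives

$$\mathbb E[\psi(y_1)\sin(z)\,a]=\mathbb E[\psi(y_1)g_l\sin z]\,x+\mathbb E[\psi(y_1)\cos z]\,(\tilde w-\rho x).$$

Averaging over the independent variable $z-\rho g_l\sim\mathcal N(0,\sigma^2)$, we obtain the identity with

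$$\beta(w)=e^{-\sigma^2/2}\sum_l\mathbb E\big[\psi(y_1)\big(g_l\sin(\rho g_l)-\rho\cos(\rho g_l)\big)\big].$$

The inner parenthesis differs from $\rho(g_l^2-1)$ by at most $\rho^3(g_l^4/6+g_l^2/2)$, which has mean $\rho^3$. Therefore $\beta(w)\ge e^{-1/2}\rho(\nu-2\rho^2)\ge\nu\omega c_0/7$. The upper bound follows from $|\psi|\le1$. ∎

Set $\delta=(mn)^{-4}$. The image of a $(\delta/L)$-net of $B^k(r)$ is a $\delta$-net $\mathcal M\subseteq\mathrm{Range}(G)$, which can be chosen with

$$|\mathcal M|\le(1+2Lr/\delta)^k\le e^{5D}.\tag{11}$$

Every entry of $A$ is $1$-sub-Gaussian. With probability at least $1-e^{-2D}$, all entries are therefore at most $C\sqrt D$ in modulus. When $D\le m$, this implies

$$\|A\|\le Cm\sqrt n.\tag{12}$$

The next lemma reduces recovery to a bound for fixed vectors. Given $w\in\mathcal W$, a unit vector $u$, an index $l\le p$ and $\chi\in\{\sin,\cos\}$, define

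$$h_i=(A_iu)_l,\qquad Y_i=\psi(y_i)\,\chi\big((A_i\tilde w)_l\big).$$

Let $\alpha$ and $\alpha'$ be the values of $\mathbb EY_i$ and $\mathbb E[h_iY_i]$ when $A_i$ is standard Gaussian.

**Lemma 7.** *Suppose that there is $K\ge1$ with the following property. For every such choice and every $1\le d\le m/(K\mu)$, with probability at least $1-Ke^{-d}$,*

$$\Big|\sum_i(Y_i-\alpha)\Big|\le K\sqrt{\mu dm},\qquad\Big|\sum_ih_i(Y_i-\alpha)-m\alpha'\Big|\le K\sqrt{\mu d}\,(\sqrt m+\|h\|).\tag{13}$$

*Then, with probability at least $1-e^{-D}$, (9) holds for all $w\in\mathcal W$, with $C$ depending only on $K$.*

*Proof.* Take $d=C_1D$, with $C_1$ large in terms of $K$. If $d>m/(K\mu)$, then (9) is trivial, because the error is at most $2$ and $\nu\omega c_0\le2$. Assume otherwise.

With $\bar Y=\frac1m\sum_iY_i$, we have

$$\sum_ih_i(Y_i-\bar Y)=\sum_ih_i(Y_i-\alpha)-(\bar Y-\alpha)\sum_ih_i,\qquad\Big|\sum_ih_i\Big|\le\sqrt m\,\|h\|.$$

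Apply (13) to the sine and cosine terms in (8), and use Lemma 6. By homogeneity, for any fixed $z\in\mathbb R^n$ and $w\in\mathcal W$, with probability at least $1-4Ke^{-d}$,

$$|\langle v(w)-\beta(w)x,z\rangle|\le C\sqrt{\frac{\mu D}m}\left(\|z\|+\frac{\|Az\|}{\sqrt m}\right).\tag{14}$$

By (11), $\mathcal W$ has a $2\delta$-net $\mathcal W'\subseteq\mathcal W$ of size at most $e^{5D}+1$. With probability at least $1-e^{-D}$, the bound (12) holds and (14) holds for all $w\in\mathcal W'$ and $z\in\mathcal M-x$.

On this event, (8) and (12) show that $v$ is bounded by $Cmn$ and is $Cmn$-Lipschitz on the unit sphere. Given $w\in\mathcal W$, let $w'\in\mathcal W'$ be a nearest point and put $\beta=\beta(w')$. Passing to the nets costs at most $Cmn\delta$. Hence, for all $u\in\mathrm{Range}(G)$,

$$|\langle v(w)-\beta x,u-x\rangle|\le C\Lambda\sqrt{\mu D/m}\,\big(\|u-x\|+1/m\big).$$

Let $e=\|\hat x(w)-x\|$. Since the range lies on the sphere, $\langle v(w),\hat x(w)-x\rangle\ge0$ and $\langle x,\hat x(w)-x\rangle=-e^2/2$. Consequently,

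$$\beta e^2/2\le C\Lambda\sqrt{\mu D/m}\,(e+1/m).$$

If $e\ge1/m$, Lemma 6 now gives (9). If $e<1/m$, then (9) holds already. ∎

## B Proof of Theorem 1 (Guarantees for Gaussian Ensembles)

### B.1 Useful Lemmas for Theorem 1

Throughout this subsection, $\xi$ is standard Gaussian, $X=(X_1,\dots,X_m)=W\xi$, and $h=V\xi\in\mathbb R^m$. We assume that

$$X_i=W_i\xi\sim\mathcal N(0,I_q),\qquad\|W\|^2\le\mu,\qquad\mathbb Eh_i^2\le1.$$

Each $T_i$ is a measurable function of $X_i$, with $|T_i|\le1$ and $\mathbb ET_i=0$. By Hoeffding's lemma and Lemma 1, the vector $T$ is $\mu$-sub-Gaussian.

We first treat the case in which $h_i$ is independent of its own block $X_i$, although it may depend on all the others. The use of Brownian motion is inspired by stochastic proofs of the Brascamp–Lieb inequality, such as [16].

**Lemma 8.** *Suppose that $\mathbb E[h_iX_i]=0$ for each $i$. If $16\lambda^2\mu\|V\|^2\le1$, then*

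$$\mathbb Ee^{\lambda\langle h,T\rangle}\le\mathbb E\exp\Big(8\lambda^2\big(\mu m+\|V^TT\|^2+\mu\|h\|^2\big)\Big).$$

*Proof.* Realize $\xi$ as the value at time one of a standard Brownian motion $\xi(t)$. Put $X_i(t)=W_i\xi(t)$ and $h(t)=V\xi(t)$. Let $T_i(t)$ be the conditional expectation of $T_i$ given the path up to time $t$.

Each $X_i(\cdot)$ is a Brownian motion in this filtration, so $T_i(t)$ is a function of $t$ and $X_i(t)$. The martingale representation theorem gives $dT_i=\langle\phi_i,dX_i\rangle$ for a square-integrable predictable process $\phi_i$. By hypothesis, $h_i(\cdot)$ and $T_i(\cdot)$ have zero quadratic covariation.

Set $\kappa=4\mu$ and define

$$U(a,b)=\kappa^{-1}\log\big(\cosh(\kappa\lambda a)+b\sinh(\kappa\lambda a)\big).$$

This function is smooth on a neighborhood of $\mathbb R\times[-1,1]$. On that strip, convexity of the exponential gives $U(a,b)\ge\lambda ab$. Direct calculation gives

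$$U(0,b)=0,\qquad U_{bb}=-\kappa U_b^2,\qquad0\le U_{aa}\le\kappa\lambda^2,\qquad|U_a-\lambda b|\le\kappa\lambda^2|a|.\tag{15}$$

Write $U^i_a$ and $U^i_b$ for the derivatives at $(h_i(t),T_i(t))$, and put $\mathbf U_a=(U_a^i)_{i\le m}$. Itô's formula, applied to $\sum_iU(h_i(t),T_i(t))$, yields

$$\lambda\langle h,T\rangle\le M_1+\frac{\kappa\lambda^2m}2-2\mu\int_0^1\sum_i(U_b^i)^2\|\phi_i\|^2\,dt.\tag{16}$$

Here $M$ is a continuous local martingale starting at zero, whose quadratic variation satisfies

$$\frac{d[M]_t}{dt}=\Big\|\sum_iU_b^iW_i^T\phi_i+V^T\mathbf U_a\Big\|^2\le2\mu\sum_i(U_b^i)^2\|\phi_i\|^2+2\|V^T\mathbf U_a\|^2.$$

Add and subtract $[M]_1$ in (16). The terms containing $\phi_i$ cancel, which is why no regularity of $T_i$ is needed. We obtain

$$\lambda\langle h,T\rangle\le(M_1-[M]_1)+R,\qquad R:=2\mu\lambda^2m+2\int_0^1\|V^T\mathbf U_a\|^2\,dt.$$

The process $e^{2M_t-2[M]_t}$ is a supermartingale. Cauchy–Schwarz therefore gives

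$$\mathbb Ee^{\lambda\langle h,T\rangle}\le(\mathbb Ee^{2R})^{1/2}\le\mathbb Ee^{2R}.$$

By (15) and the condition on $\lambda$,

$$\|V^T\mathbf U_a\|^2\le2\lambda^2\|V^TT(t)\|^2+32\mu^2\lambda^4\|V\|^2\|h(t)\|^2\le2\lambda^2\big(\|V^TT(t)\|^2+\mu\|h(t)\|^2\big).$$

Jensen's inequality in $t$ now gives

$$\mathbb Ee^{2R}\le\int_0^1\mathbb E\exp\Big(8\lambda^2\big(\mu m+\|V^TT(t)\|^2+\mu\|h(t)\|^2\big)\Big)dt.$$

The exponential is a convex function of the martingale $(T(t),h(t))$. Its expectation is therefore largest at $t=1$. ∎

We now remove all conditions on the correlations of $h$. The decomposition below is a spectral analogue of the split into large and small coordinates in [15].

**Lemma 9.** *For $1\le d\le m/\mu$, with probability at least $1-5e^{-d}$,*

$$|\langle h,T\rangle-\mathbb E\langle h,T\rangle|\le C\sqrt{\mu d}\,(\sqrt m+\|h\|).\tag{17}$$

*Proof.* Let $P$ project onto the top $\lceil d\rceil$ eigenvectors of $VV^T$. Set $V'=(I-P)V$ and $h'=V'\xi$. Since $\|V\|_F^2\le m$,

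$$\|V'\|^2\le m/d,\qquad\|V'\|_F^2\le m.\tag{18}$$

The vectors $Ph$ and $h'$ are uncorrelated, so $\mathbb E(h_i')^2\le1$.

Put $b_i=\mathbb E[h_i'X_i]$ and $h_i''=h_i'-\langle b_i,X_i\rangle$. Then $\|b_i\|\le1$, $\mathbb E(h_i'')^2\le1$, and $h_i''$ is independent of $X_i$. Writing $h''=V''\xi$, we have

$$\|V''\|\le\sqrt{m/d}+\sqrt\mu\le2\sqrt{m/d}.$$

Now decompose

$$\langle h,T\rangle=\langle Ph,T\rangle+\sum_i\langle b_i,X_i\rangle T_i+\langle h'',T\rangle.$$

- The first term is controlled by Lemma 5(i).
- In the second term, each centered summand is a $C$-sub-Gaussian function of $X_i$. By Lemma 1, the centered sum is $C\mu m$-sub-Gaussian. Its modulus is at most $C\sqrt{\mu dm}$ with probability at least $1-2e^{-d}$.
- The third term has mean zero. By Lemma 8, it satisfies (10) with the matrix $V''$ and $K=64$, so Lemma 5(ii) applies.

Adding the three bounds proves (17). ∎

### B.2 Proof of Theorem 1

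We verify (13). Let $\rho$ and $\sigma$ be as in the proof of Lemma 6. Introduce i.i.d. standard normal variables $\zeta_i$, independent of everything else, and define

$$X_i=\left(A_ix,\ \frac{(A_i(\tilde w-\rho x))_l+\zeta_i}{\sqrt{1+\sigma^2}},\ \eta_i\right)\sim\mathcal N(0,I_{p+2}).$$

Since $x,\tilde w\in\mathcal C$, we have $\|V_x\|^2\le\mu$ and $\|V_{\tilde w-\rho x}\|^2\le4\mu$. Thus $\|\mathrm{Cov}(X)\|\le\mu+(4\mu+1)+1\le7\mu$.

The variable

$$Y_i^\circ=e^{1/2}\psi(y_i)\,\chi\big((A_i\tilde w)_l+\zeta_i\big)$$

is a function of $X_i$, and $\mathbb E[Y_i^\circ\mid A,\eta]=Y_i$. In particular, $\mathbb EY_i^\circ=\alpha$ and $\mathbb E[h_iY_i^\circ]=\alpha'$.

Apply Lemmas 1 and 9 to $T_i=(Y_i^\circ-\alpha)/3$, with $7\mu$ in place of $\mu$ and with underlying Gaussian vector $(\xi,\zeta,\eta)$. This proves (13) with $Y^\circ$ in place of $Y$.

Given $(A,\eta)$, the differences $Y_i^\circ-Y_i$ are independent, centered and bounded by $3$. By Hoeffding's inequality, with probability at least $1-4e^{-d}$,

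$$\Big|\sum_i(Y_i^\circ-Y_i)\Big|\le C\sqrt{dm},\qquad\Big|\sum_ih_i(Y_i^\circ-Y_i)\Big|\le C\sqrt d\,\|h\|.\tag{19}$$

Hence (13) holds with an absolute constant $K$, and Lemma 7 gives (9).

Finally, suppose that $A$ has i.i.d. entries and $m\ge D$. Then $\|V_z\|=\|z\|$. By Lemma 4, each fixed $z$ satisfies $\|Az\|\le C\sqrt m\|z\|$ with probability at least $1-e^{-7m}$. A union bound over $\mathcal M-x$, together with (12), gives $\Lambda\le C$ with probability at least $1-2e^{-2D}\ge1-e^{-D}$. ∎

## C Proof of Theorem 2 (Guarantees for Sign Ensembles)

### C.1 A Useful Lemma for Theorem 2

**Lemma 10.** *Let $\xi$ be a uniform sign vector. Let $X=W\xi$ have $m$ blocks $X_i\in\mathbb R^q$, with $q\le3$, and let $h=V\xi\in\mathbb R^m$. Assume that all rows of $W$ and $V$ have norm at most one, that $\|W\|^2\le\mu$, and that all entries of $W$ have modulus at most $\iota:=\sqrt{\mu/m}$.*

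*Let $F\in C^4(\mathbb R^q)$ have all derivatives of orders zero to four bounded by $K$, and set $T_i=F(X_i)-\mathbb EF(X_i)$. With constants depending only on $K$:*

*(i) The vector $T$ is $C\mu$-sub-Gaussian.*

*(ii) For $1\le d\le m$, the bound (17) holds with probability at least $1-3e^{-d}$.*

*(iii) Replacing $\xi$ by a standard Gaussian vector changes $\mathbb EF(X_i)$ and $\mathbb E[h_iF(X_i)]$ by at most $C\iota$.*

*Proof.* Write $X_i=\sum_jb_{ij}\xi_j$, so that $\|b_{ij}\|\le2\iota$ and $\sum_j\|b_{ij}\|^2\le3$. Taylor's formula gives

$$\Delta_jT_i=-2\xi_j\langle\nabla F(X_i),b_{ij}\rangle+R_{ij},\qquad|R_{ij}|\le C\|b_{ij}\|^2.\tag{20}$$

(i) We have $\sum_{i,j}R_{ij}^2\le Cm\iota^2=C\mu$. Together with $\|W\|^2\le\mu$, this gives, for every $\xi$ and every $z\in\mathbb R^m$,

$$\sum_j\langle z,\Delta_jT\rangle^2\le C\mu\|z\|^2.\tag{21}$$

Apply Lemma 2 to $\langle z,T\rangle$.

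(ii) Define $P$, $V'$ and $h'$ as in the proof of Lemma 9, so that (18) holds. Lemma 5(i) controls $\langle Ph,T\rangle$. For $Z=\langle h',T\rangle$,

$$\Delta_jZ=\langle\Delta_jh',T\rangle+\langle h',\Delta_jT\rangle+\langle\Delta_jh',\Delta_jT\rangle.$$

Here $\Delta_jh'$ is $-2\xi_j$ times column $j$ of $V'$, and $\|\Delta_jT\|^2\le Cm\iota^2=C\mu$. Using (21) for the middle term, we obtain

$$\sum_j(\Delta_jZ)^2\le C\big(\|V'^TT\|^2+\mu\|h'\|^2+\mu m\big).$$

By Lemma 2, the variable $Z-\mathbb EZ$ satisfies (10) with the matrix $V'$. Lemma 5(ii) completes this part.

(iii) Let $X_i^*$ be the Gaussian version of $X_i$. Replace the signs one at a time by Gaussians, as in Lindeberg's argument. For any $\varphi$ with bounded third derivatives, this gives

$$|\mathbb E\varphi(X_i)-\mathbb E\varphi(X_i^*)|\le C\sum_j\|b_{ij}\|^3\le C\iota.$$

This applies to $F$ and to each coordinate of $\nabla F$.

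Next, $\mathbb E[\xi_jF(X_i)]=-\frac12\mathbb E[\xi_j\Delta_jT_i]$. By (20),

$$\Big|\mathbb E[h_iF(X_i)]-\Big\langle\mathbb E\nabla F(X_i),\sum_jV_{ij}b_{ij}\Big\rangle\Big|\le C\sum_j|V_{ij}|\,\|b_{ij}\|^2\le C\iota.$$

For Gaussian $\xi$, integration by parts gives exactly $\langle\mathbb E\nabla F(X_i^*),\sum_jV_{ij}b_{ij}\rangle$. Since $\|\sum_jV_{ij}b_{ij}\|\le2$, the claim follows. ∎

### C.2 Proof of Theorem 2

Take $X_i=(A_ix,(A_i\tilde w)_l)$ and $F(g,z)=\bar f(g)\chi(z)$. Lemma 10 applies with $2\mu$ in place of $\mu$. Put $Y_i^\circ=F(X_i)$.

Parts (i) and (ii) give the two bounds in (13) for $Y^\circ$, with centering by the actual expectations. By part (iii), centering by $\alpha$ and $\alpha'$ instead changes the first sum by at most $Cm\iota\le C\sqrt{\mu m}$. It changes the second by at most

$$C\iota\,(m+\sqrt m\,\|h\|)\le C\sqrt\mu\,(\sqrt m+\|h\|).$$

Given $A$, the differences $Y_i-Y_i^\circ$ are independent, centered and bounded by $2$. Thus (19) holds again. This proves (13), with $K$ depending only on $K_f$, and Lemma 7 finishes the proof. ∎

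## D Proof of Theorem 3 (Guarantees for Structured Measurements)

### D.1 A Useful Lemma for Theorem 3

The following is a one-sided version of the argument of [15].

**Lemma 11.** *Let $\Phi$ have the upper RIP of order $s\ge D$. Let $Az=\Phi(\gamma\circ z)$, where $\Phi$ and $\gamma$ are both real or both complex. Assume that the real coordinates of $\gamma$ form a standard Gaussian or uniform sign vector $\xi$, and write $Az=V_z\xi$. Then*

$$\|V_z\|\le2\sqrt m\,\big(\|z\|_\infty+\|z\|/\sqrt s\big).\tag{22}$$

*Moreover, $\Lambda\le C(1+\|\gamma\|_\infty)$ with probability at least $1-e^{-D}$.*

*Proof.* Sort the entries of a vector $b$ by modulus and split them into blocks of size $s$. This gives $\|\Phi b\|\le2\sqrt m(\|b\|+\|b\|_1/\sqrt s)$. For $b=\gamma\circ z$, we have $\|b\|\le\|z\|_\infty\|\gamma\|$ and $\|b\|_1\le\|z\|\|\gamma\|$. This proves (22).

Fix a unit vector $z=z'+z''$, where $z'$ contains its $s$ largest entries. Then $\|Az'\|\le2\sqrt m\|\gamma\|_\infty$.

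Since $\|z''\|_\infty\le s^{-1/2}$, (22) gives $\|V_{z''}\|^2\le16m/D$. The columns of $\Phi$ have norm at most $2\sqrt m$, so $\|V_{z''}\|_F^2\le8m$. Lemma 4 with $\theta=D/(64m)$ gives

$$\mathbb P\big(\|Az''\|^2>512m\big)\le e^{-7D}.$$

Take a union bound over the directions of $\mathcal M-x$. The bound extends to $\mathrm{Range}(G)-x$ because $\|A\|\le2\sqrt{mn}\,\|\gamma\|_\infty$ and $\delta=(mn)^{-4}$. ∎

### D.2 Proof of Theorem 3

Note that $e^{-D}\le1/n$.

(a) By Lemma 3, we may condition on a matrix $\Phi$ with the upper RIP of order $\lceil D\rceil$. Its rows are orthogonal, so $\|V_w\|^2\le n\|w\|_\infty^2\le\mu$ on $\mathcal C$. The entries of $V_w$ are at most $\sqrt{\mu/n}\le\sqrt{\mu/m}$ in modulus.

For a sign mask, Lemma 11 gives $\Lambda\le C$, and Theorem 2 applies. For a Gaussian mask, $\|\gamma\|_\infty\le C\sqrt{\log n}$ with probability at least $1-1/n$. Then $\Lambda\le C\sqrt{\log n}$, and Theorem 1 applies.

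(b) Given $\epsilon$, the matrix $V_w$ consists of rows of the circulant matrix generated by $\epsilon\circ w$. Hence $\|V_w\|\le\|\mathcal F(\epsilon\circ w)\|_\infty$, and (5) holds with $\mu=8\log(2n)$.

Apply Hoeffding's inequality to the real and imaginary parts of each Fourier coefficient. This gives $\mathbb P(x\notin\mathcal C)\le4ne^{-\mu/4}=1/n$. Outside this event, Theorem 1 applies conditionally on $\epsilon$.

To bound $\Lambda$, condition instead on the Gaussian filter. Then $Az=\Phi(\epsilon\circ z)$ for a partial circulant matrix $\Phi$. Lemmas 3 and 11 give $\Lambda\le C$ with probability at least $1-2/n$. Intersecting these events proves the claim.

(c) By (22), condition (5) holds with $\mu=16m/s$. For $w\in\mathcal C$, the entries of $V_w$ are at most $s^{-1/2}\le\sqrt{\mu/m}$ in modulus. Apply Lemma 11 and Theorem 2. ∎

## E Proof of Theorem 4 (Lower Bounds)

As in [19], we place a large packing inside the range of a Lipschitz map and apply Fano's inequality.

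**The generative model.** Let $M=\lceil(Lr)^k\rceil$. By a volume comparison, $B^k(r)$ contains points $z_1,\dots,z_M$ at mutual distances at least $1/L$.

Since $D_0\le n/C$, there are unit vectors $u_1,\dots,u_M$ orthogonal to $w_0=\mathbf 1/\sqrt n$, with $\|u_j\|_\infty\le2/\sqrt n$ and mutual distances at least one. To obtain them, apply the Gilbert–Varshamov bound to sign vectors of the form $(b,-b)$, pad with a zero if $n$ is odd, and normalize.

For $0<\varepsilon\le1/8$, define

$$G_0(z)=w_0+\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}\sum_j\big(1-2L\|z-z_j\|\big)_+u_j,\qquad G=\frac{G_0}{\|G_0\|}.$$

At most one summand is non-zero at each point, so $G_0$ has Lipschitz constant at most $2L\varepsilon/\sqrt{1-\varepsilon^2}\le L$. Normalization is non-expansive outside the open unit ball, so $G$ is also $L$-Lipschitz. Every point of its range has correlation at least $\sqrt{1-\varepsilon^2}>0.9$ with $w_0$.

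The points $x_j=G(z_j)=\sqrt{1-\varepsilon^2}\,w_0+\varepsilon u_j$ have mutual distances in $[\varepsilon,2\varepsilon]$ and satisfy $\|x_j\|_\infty\le2/\sqrt n$.

**Part (a).** Let $y\in\{\pm1\}$ have conditional mean $\bar f(g)=-\frac12e^{-\|g\|^2}$, and let $\psi$ be the identity on $[-1,1]$. This link is smooth, and $\nu=p\,3^{-p/2-1}>1/6$.

Two laws on $\{\pm1\}$ with means $a,b\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(a-b)^2$. Since $\bar f$ is $\frac12$-Lipschitz, the divergence between the laws of the data under $x_j$ and $x_{j'}$ is at most

$$\tfrac13\,\mathbb E\|A(x_j-x_{j'})\|^2\le4m\varepsilon^2.$$

Choose $\varepsilon=\frac18\sqrt{D_0/m}$. For uniform $j$, Fano's inequality shows that every estimator has error at least $\varepsilon/2$ with probability at least

$$1-\frac{4m\varepsilon^2+\log2}{D_0}\ge\frac34.\tag{23}$$

**Part (b).** Here $p=1$. Use the same construction with $m/\mu$ in place of $m$. Draw independent variables $(U_j)_{j\in\mathbb Z}$, uniform on $[-1,1]$. For $\tau>0$, each realization defines a deterministic link

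$$f_U(g)=\mathrm{sign}\big(\bar f(g)-U_{\lfloor g/\tau\rfloor}\big).$$

As $\tau\to0$, the $m/\mu$ distinct measurements fall in different intervals of length $\tau$ with probability tending to one. After averaging over $U$, the law of the data therefore converges in total variation to that of $m/\mu$ independent observations from part (a), each repeated $\mu$ times. Thus the lower bound $3/4$ in (23) holds up to an $o(1)$ term.

The covariance $\mathbb E_g[f_U(g)(g^2-1)]$ has mean $3^{-3/2}>1/6$ over $U$. It is a sum of independent contributions, one from each interval, and its variance is at most

$$\sum_j\Big(\mathbb E\big[|g^2-1|\,\mathbf 1\{\lfloor g/\tau\rfloor=j\}\big]\Big)^2\le C\tau.$$

Hence it exceeds $1/6$ with probability tending to one. For small $\tau$, some realization of $U$ with $\nu\ge1/6$ and some $x_j$ therefore give error at least $\varepsilon/2=\frac1{16}\sqrt{\mu D_0/m}$ with probability at least $1/2$. ∎
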